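# Optimal rates for approximating a sign by uniform sampling in leaf-boxes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine how far the sign approximation algorithm of Perrin, Stasse, Lamiraux and Yoshida can be accelerated if three of its features are kept. Samples are uniform in the chosen leaf-box; a box is split only after both signs have been seen in it; and the output is affine on each leaf, with the observed sign wherever only one sign has been seen. For the volume swept by a polytope along a discretized trajectory in $\mathbb R^m$, enlarged by a margin, every such scheme with $n$ samples has expected error $\Omega(n^{-(2m+1)/(m^2-1)})$, even if it knows the function. This holds for every margin when $m\ge3$, and on average over the margin when $m\ge2$. On average over the margin the bound is attained, with a logarithmic loss if the function is unknown. We also show that the default selection rule gains at most constant factors over a non-adaptive grid. This holds at almost all iterations, for every continuous function that changes sign and has a zero set of measure zero.

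*Index Terms*—adaptive sampling, lower bound, swept volume, lattice points.

## I. INTRODUCING THE PROBLEM

Let $C$ be a continuous function on $B_0=[0,1]^m$, $m\ge2$, whose zero set (the "frontier") has measure zero. Perrin, Stasse, Lamiraux and Yoshida [8] learn the sign of $C$ with a tree of boxes, obtained by halving $B_0$ along the coordinates in cyclic order. Each iteration picks a leaf-box, evaluates $C$ at random points of it, and updates an approximation $f$. They prove that the volume of
$$Err=\{x\in B_0 \mid C(x)\neq0,\ f(x)C(x)\le0\}$$
tends to zero almost surely, but give no rate. They single out the choice of the leaf as the central difficulty, and suggest treating it as a bandit problem. We ask what the best possible choice can achieve.

Our case example is theirs. Fix an interval of margins $I=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1<1/2$. For a non-empty compact set $K\subset(\tau_1,1-\tau_1)^m$ and $\tau\in I$, let
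$$C(x)=D(x)-\tau,\qquad D(x)=\operatorname{dist}(x,K).\tag{1}$$
We call $K$ *polyhedral* if it is a finite union of convex polytopes, such as the successive positions of a moving cube.

A leaf is *empty* if it holds no sample, *pure* if it holds samples of one sign only, and *mixed* otherwise. A *scheme* is any procedure that starts from the single leaf $B_0$, keeps all its samples, and follows three rules:

- **(R1)** Each new sample is drawn in a leaf chosen by the scheme. Conditionally on the past, it is uniform in that leaf.
- **(R2)** Only mixed leaves are split.
- **(R3)** The output $f$ is affine on each leaf. On a pure leaf it has everywhere the sign of the samples.

The algorithm of [8], with uniform sampling and affine fits, is a scheme, and it remains one under any change of its parameters or of its selection rule. A scheme has *budget* $n$ if its expected number of samples is at most $n$. We also allow *informed* schemes, whose decisions and fits may use full knowledge of $C$.

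Our main result, Theorem V.1, identifies the best exponent for polyhedral swept volumes as
$$\gamma=\frac{2m+1}{m^2-1}=\frac2{m-1}-\frac1{m^2-1}.$$
For $m=3$ and polyhedral $K$, the expected errors compare as follows.

| Method | Setting | Error |
|---|---|---|
| Default rule of [8] | every $K$ and $\tau$, almost all $n$ | $\Omega(n^{-1/3})$ |
| Any scheme | worst $K$ for the given $n$, $\tau=1/8$ | $\Omega(n^{-2/3})$ |
| Any scheme | every $K$ and $\tau$ | $\Omega(n^{-7/8})$ |
| Best informed scheme | every $K$, average over $\tau$ | $\Theta(n^{-7/8})$ |
| Algorithm A below, not informed | every $K$, average over $\tau$ | $O((\log n/n)^{7/8})$ |
| Classical refinement, not a scheme | every $K$, average over $\tau$ | $O(n^{-1})$ |

The last line refers to refinement driven by the values of $C$, as in adaptive distance fields [5]. Such methods are analysed by Bachoc, Cesari and Gerchinovitz [1] and by Croci, Haji-Ali and Powell [3]. The lower bounds of [1] are worst-case bounds over smoothness classes, for a different error criterion. Ours measure the price of (R1)–(R3), and the main one holds on a single fixed input. In particular, no solution of the bandit problem can bring uniform sampling with affine fits in [8] up to the classical rate.

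Uniform sampling from the nodes of a tree is also used in active learning [4]. The closest earlier idea is due to Castro, Willett and Nowak [2], who noticed in a noisy setting that a boundary near a dyadic split can go undetected, and used shifted partitions as a remedy. We compute what this effect costs when the tree of possible boxes is fixed.

Two limits of our results should be stated. The farthest-point and spilling variants of [8, Section III] violate (R1) and are not covered. Also, Algorithm A changes the splitting test as well as the selection rule, and it does not force its fits to agree in sign with every sample. We do not know whether changing the selection rule alone attains $\gamma$.

We write $\mathcal B_t$ for the $2^t$ closed boxes of depth $t$, and call $\ell=2^{-t/m}$ their *size*. Their sides lie between $\ell/2$ and $2\ell$. Volume is denoted by $|\cdot|$, and $Q^\pm=Q\cap\{\pm C>0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants.

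The next three sections describe our constructions. Section V proves the optimal rate, and Section VI treats the default rule.

## II. HOW TO KEEP TRACK OF THE SAMPLES

A box inherits samples from its ancestors, in a way that depends on all earlier decisions. A standard Poisson embedding removes this difficulty.

Let $\Pi$ be a Poisson process of unit intensity on $B_0\times(0,\infty)$. Give each leaf $B$ a *clock* $u_B$, initially $0$ for $B_0$. To draw a sample in $B$, advance $u_B$ to the next point of $\Pi$ above $B$ and return its position. When a leaf is split, both children inherit its clock.

Conditionally on everything revealed so far, $\Pi$ is still a Poisson process on $\bigcup_B B\times(u_B,\infty)$. This follows by induction from the memoryless property above the chosen leaf and the independence of the other columns. Each new sample is therefore conditionally uniform, and every procedure obeying (R1) can be realised in this way.

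The *arrivals* of a box $Q$ are the positions of the points of $\Pi$ above $Q$, ordered by height. They are independent and uniform in $Q$, and do not depend on the scheme. By construction:

**(P)** *As long as $Q$ has not been split, it lies in one leaf, and the samples in $Q$ form an initial segment of its arrivals.*

## III. HOW TO HIDE A CORNER

Fix constants $\sigma\in(0,1]$ and $\lambda\ge1$. For $H=2^{-j}$, put $\eta=\lambda H^{1+1/m}$. To a point $w\in H\mathbb Z^m$ with $w_m/H$ odd, associate
$$Q_w=w+[0,H]^m,\qquad P_w=w+[0,H]^{m-1}\times[-H,H].$$
If $P_w\subset B_0$, then $Q_w\in\mathcal B_{jm}$ and $P_w$ is its parent. Different points $w$ give different parents.

For a function of the form (1), we call $w$ a *trap at scale $H$* if $P_w\subset B_0$ and there is a point $v$ such that:

1. $C(x)=\|x-v\|-\tau$ on $P_w$;
2. every coordinate of $\nu=(w-v)/\|w-v\|$ is at least $\sigma$;
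3. $-2\eta\le C(w)\le-\sigma\eta$.

At a trap, the frontier crosses $P_w$ but cuts only a small corner off $Q_w$. A scheme then has three options. It can leave $P_w$ unsplit and pay for the curvature. It can split $P_w$ and lose the corner. Or it can sample until it hits the corner. We chose $\eta$ so that the first two options both cost a volume of order $H^{m+1}$, while the third takes about $1/H$ samples. Lemma V.1 makes this precise.

## IV. HOW TO PICK AND SPLIT THE BOXES

Our scheme for functions of the form (1) uses all three options. In particular, it refuses to split a small box when a child might hide a corner.

Some samples in a box $Q$ *settle* it if they have both signs, or if the open balls with centres at these samples $s$ and radii $|C(s)|$ cover $Q$. In the second case $C$ has no zero in $Q$, since it is 1-Lipschitz. In either case the samples show every sign that $C$ takes on $Q$. In the *informed version*, this last property is itself the definition of "settle".

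To *fit* a box $P$, identify it with the unit cube by scaling the coordinates. Draw samples until there is one within distance $1/(10m)$ of each of the vertices $0,e_1,\dots,e_m$. Then let $f|_P$ be the affine interpolant of $C$ at these $m+1$ samples.

The scheme has one small parameter $H$. Put $\Lambda=\log(1/H)$, or $\Lambda=1$ in the informed version. Define $h=H^{1+1/(2m)}$ and
$$k(\ell)=\lceil\Lambda\kappa(\ell)\rceil,\qquad 
\kappa(\ell)=\begin{cases}H^{-1}(\ell/H)&\text{if } H\le\ell\le1,\\ H^{-1}(\ell/H)^{3m/2}&\text{if } h\le\ell<H.\end{cases}\tag{2}$$
Note that $1\le\kappa(\ell)\le H^{-2}$.

**Algorithm A** A scheme with the optimal exponent.

```
 1: Sample B0 until it is mixed. Stack <- {B0}.
 2: while Stack is not empty do
 3:   Pop a box P, and let l be its size.
 4:   if l >= h then
 5:     Draw new samples in P, one at a time, until they
        settle both children of P or k(l) have been drawn.
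 6:   end if
 7:   if l >= H, or (l >= h and both children are settled) then
 8:     Split P and push its mixed children on Stack.
 9:     On a pure child, set f = +1 or -1 according to its samples.
        On an empty child, set f = +1.
10:   else
11:     Fit P.
12:   end if
13: end while
```

Every box on the stack is a mixed leaf, so Algorithm A obeys (R1)–(R3).

## V. OPTIMAL RATE RESULT

Throughout this section $C$ has the form (1). When the margin is *random*, it is uniform in $I$, and both the budget and the expected error include the average over $\tau$.

**Theorem V.1.** *Let $\gamma=(2m+1)/(m^2-1)$. The following hold for all sufficiently large $n$.*

*(a) Let $m\ge3$, let $K$ be polyhedral, and fix any $\tau\in I$. Every scheme with budget $n$, informed or not, satisfies $\mathbb E|Err|\ge c\,n^{-\gamma}$, where $c>0$ depends only on $m,K,\tau,I$.*

*(b) Let $m\ge2$, let $K$ be polyhedral, and let the margin be random. The same lower bound holds, with $c$ depending only on $m,K,I$.*

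*(c) Let $m\ge2$, let $K$ be any compact set as in (1), and let the margin be random. For a suitable $H$, Algorithm A has budget $n$ and satisfies $\mathbb E|Err|\le c'(\log n/n)^\gamma$. Its informed version achieves $\mathbb E|Err|\le c'n^{-\gamma}$ with budget $n$. Here $H$ depends only on $n,m,I$ and the version, and $c'$ only on $m,I$.*

**Corollary V.1.** *If $m\ge3$ and $K$ is polyhedral, then for almost every fixed $\tau\in I$ the least expected error of a scheme with budget $n$ is $n^{-\gamma+o(1)}$, and Algorithm A attains this.*

Part (c) is uniform in $K$. Since $2/m<\gamma$, the next result shows that this uniformity requires the average over the margin.

**Theorem V.2.** *Let $m\ge2$ and $\tau=1/8$. For every large $n$ there is a finite set $K$ on which every scheme with budget $n$, informed or not, satisfies $\mathbb E|Err|\ge c\,n^{-2/m}$, where $c>0$ depends only on $m$.*

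We need four lemmas: two for the lower bounds and two for Algorithm A.

**Lemma V.1.** *There are $c_1,c_2,H_0>0$, depending only on $m,\sigma,\lambda,I$, with the following property. If $C$ has $T$ traps at a scale $H\le H_0$, then every scheme with budget $n$, informed or not, satisfies*
$$\mathbb E|Err|\ge c_1H^{m+1}(T-c_2nH).$$

*Proof:* Fix a trap $w$, and write $Q=Q_w$, $P=P_w$.

*The corner.* Since $C$ is 1-Lipschitz, $Q^-$ contains the points of $Q$ at distance less than $\sigma\eta$ from $w$. By convexity, $C(x)\ge C(w)+\nu\cdot(x-w)$ on $Q$, so $Q^-\subset w+[0,2\eta/\sigma]^m$. Hence
$$|Q^-|\asymp H^{m+1},\qquad p:=|Q^-|/|Q|\le(2\lambda/\sigma)^mH.\tag{3}$$

*The curvature.* We claim that
$$f\text{ affine on }P\ \Longrightarrow\ |Err\cap P|\gtrsim H^{m+1}.\tag{4}$$
Let $s=\sigma/(2m)$ and $s'=s\sum_{i<m}\nu_i/\nu_m\le1/2$. The point $x=w+H(s,\dots,s,-s')$ is at distance at least $sH$ from $\partial P$, and $\nu\cdot(x-w)=0$. Thus $|C(x)|\le2\eta+O(H^2)=o(H)$. For small $H$, the sphere $\|z-v\|=\tau$ therefore has a point $z$ whose $2\rho$-neighbourhood lies in $P$, where $\rho=sH/4$.

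The set
$$X=\{y\mid \|y-z\|\le\rho/4,\ \ \tau^2-\rho^2/2<\|y-v\|^2<\tau^2\}$$
has volume $\gtrsim\rho^{m+1}$. Take a unit vector $\xi\perp z-v$. For $y\in X$ we have $|\xi\cdot(y-v)|\le\rho/4$, and so
$$\|y\pm\rho\xi-v\|^2\ge\|y-v\|^2+\rho^2/2>\tau^2.$$
Thus $C$ is negative at $y$ and positive at both points $y\pm\rho\xi$. An affine function is wrong at one of these three points. It follows that $|X|\le3|Err\cap P|$, which proves (4).

*The samples.* Let $k=\lfloor(\sigma/(2\lambda))^m/(2H)\rfloor$, so that $k\asymp1/H$ and $kp\le1/2$. Let $E_w$ be the event that the first arrival of $P$ lies in $Q$ and the first $k$ arrivals of $Q$ lie in $Q^+$. Then
$$\mathbb P(E_w)=\tfrac12(1-p)^k\ge\tfrac14.$$

Suppose that $E_w$ holds and that $Q$ ends with at most $k$ samples. If $P$ is never split, then (R3) and (4) apply. If $P$ is split, it held a sample at that time, so $Q$ is non-empty by (P). By (P) and (R2), $Q$ is never mixed and never split. It ends as a pure positive leaf, and $Q^-\subset Err$. In both cases $|Err\cap P|\gtrsim H^{m+1}$.

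The boxes $P_w$ have disjoint interiors, and the expected number of boxes $Q_w$ with more than $k$ samples is at most $n/k$. So the expected number of traps to which the previous paragraph applies is at least $T/4-n/k$. ∎

To count traps we use two classical estimates.

- *The Erdős–Turán inequality* [7, Ch. 2, Theorem 2.5]. Let $x_1,\dots,x_R$ be real, $J\subset[0,1)$ an interval and $L\ge1$ an integer. The number of $x_j$ with fractional part in $J$ differs from $R|J|$ by
$$O\Big(\frac RL+\sum_{q=1}^L\frac1q\Big|\sum_je^{2\pi iqx_j}\Big|\Big).$$
- *Van der Corput's test* [6, Theorem 2.2]. If a real $C^2$ function $F$ satisfies $|F''|\asymp\delta$ on an interval of length $R\ge1$, then the sum of $e^{2\pi iF(j)}$ over the integers of that interval is $O(R\delta^{1/2}+\delta^{-1/2})$.

**Lemma V.2.** *Let $K$ be polyhedral. After suitable reflections $x_i\mapsto1-x_i$, which preserve the tree, and for suitable constants $\sigma,\lambda$, the number $T$ of traps at each small scale $H$ satisfies:*

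*(a) $T\gtrsim H^{1-m+1/m}$, if $m\ge3$ and $\tau\in I$ is fixed;*

*(b) $\mathbb E\,T\gtrsim H^{1-m+1/m}$, if $m\ge2$ and the margin is random.*

*Proof:* Let $v\in K$ be a vertex of the convex hull of $K$. Its normal cone $\mathcal N$ has non-empty interior, and $D(x)=\|x-v\|$ on $v+\mathcal N$. Choose a unit vector $\nu^0$ in the interior of $\mathcal N$ with no zero coordinate. After reflections its coordinates are positive. Put $\sigma=\frac12\min_i\nu_i^0$.

Fix $\tau^*\in I$, equal to $\tau$ in case (a). The point $z=v+\tau^*\nu^0$ has an open neighbourhood $V\subset B_0\cap(v+\mathcal N)$ on which all partial derivatives of $D$ lie in $[\sigma,1]$. Define
$$\psi_\tau(y)=v_m+\Big(\tau^2-\sum_{i<m}(y_i-v_i)^2\Big)^{1/2}.$$
Choose a cube $W\subset\mathbb R^{m-1}$ around $(z_1,\dots,z_{m-1})$ and a non-degenerate interval $I'\subset I$ containing $\tau^*$. Take them small enough that $(y,\psi_\tau(y))$ stays in a compact subset of $V$ for $y\in W$ and $\tau\in I'$.

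Put
$$\phi(y)=\frac{\psi_\tau(y)-H}{2H},\qquad J=\Big[\frac{\eta}{2H},\frac\eta H\Big],\qquad |J|=\tfrac12\lambda H^{1/m}.$$
Suppose that $y\in W\cap H\mathbb Z^{m-1}$ and that the fractional part of $\phi(y)$ lies in $J$. Then some odd multiple $w_m$ of $H$ satisfies $\eta\le\psi_\tau(y)-w_m\le2\eta$. Since $\partial_mD\in[\sigma,1]$ on $V$, the point $(y,w_m)$ is a trap when $H$ is small.

(b) Take $\lambda=1$. We have $\partial_\tau\psi_\tau\in[1,1/\sigma]$. As $\tau$ runs through $I'$, the number $\phi(y)$ runs through $\asymp1/H$ periods at speed $\asymp1/H$. So each of the $\asymp H^{1-m}$ points $y$ gives a trap with probability $\gtrsim H^{1/m}$.

(a) Fix $y_2,\dots,y_{m-1}$ and let $y_1=Hj$, where $j$ ranges over $R\asymp1/H$ consecutive integers. As a function of $j$, $\phi$ satisfies $|\phi''|=\frac H2|\partial_1^2\psi_\tau|\asymp H$. Apply van der Corput's test to $q\phi$, and then the Erdős–Turán inequality with $L=\lceil H^{-1/3}\rceil$. The number of $j$ for which the fractional part lies in $J$ is
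$$R|J|+O\big((HL)^{-1}+(L/H)^{1/2}\big)=R|J|+O(H^{-2/3}),$$
with a constant independent of $\lambda$. Since $m\ge3$,
$$R|J|\gtrsim\lambda H^{1/m-1}\ge\lambda H^{-2/3}.$$
For a large constant $\lambda$, the count is therefore $\gtrsim H^{1/m-1}$. It remains to sum over the $\asymp H^{2-m}$ choices of $y_2,\dots,y_{m-1}$. ∎

In the next two lemmas $K$ is arbitrary, the margin is random, and constants depend only on $m$ and $I$.

**Lemma V.3.** *Let $P$ be a box of size $\ell$, and let $M_P$ be the event that $P$ meets the frontier. Then $\mathbb P(M_P)\lesssim\ell$. Suppose moreover that $\ell\ge h$, that $Q$ is a child of $P$, and that $k$ independent uniform points are drawn in $P$, independently of $\tau$, with $1\le k\le k(\ell)$. Then*
$$\mathbb P(M_P\text{ and the points do not settle }Q)\lesssim\ell\,(\Lambda/k)^{1/m},\tag{5}$$
$$\mathbb E\big[\,|Q^\pm|\ \mathbf 1\{M_P\text{ and no point lies in }Q^\pm\}\big]\lesssim\ell^{m+1}k^{-1-1/m}.\tag{6}$$

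*Proof:* The event $M_P$ says that $\tau$ lies in the interval $D(P)$, whose length is at most $\operatorname{diam}P\lesssim\ell$. This gives the first claim.

Let $g=\max_QD-\tau$. If $M_P$ holds and $Q^+\ne\emptyset$, then $0<g\le\operatorname{diam}P$. In that case $Q^+$ contains all points of $Q$ at distance less than $g$ from a maximiser of $D$, so $|Q^+|\gtrsim g^m$. Since $g$ has bounded density,
$$\mathbb E\Big[\mathbf 1\{M_P,\ Q^+\ne\emptyset\}\,e^{-k|Q^+|/(2|P|)}\Big]\lesssim\int_0^\infty e^{-ck(g/\ell)^m}dg\lesssim\ell k^{-1/m}.$$
The same holds for $Q^-$. Given $\tau$, the points miss $Q^\pm$ with probability at most $e^{-k|Q^\pm|/|P|}$. This proves (5) in the informed version. It also proves (6), because $xe^{-kx/|P|}\le(|P|/k)\,e^{-kx/(2|P|)}$ for $x\ge0$.

It remains to prove (5) for $\Lambda=\log(1/H)$. Put $r=\ell(b\Lambda/k)^{1/m}$, where $b$ is a large constant. If $r\ge\ell$, the bound on $\mathbb P(M_P)$ suffices.

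Otherwise, cut $Q$ into $q\le c_mk/(b\Lambda)$ congruent cells of diameter less than $r$, with $c_m$ depending only on $m$. Some cell receives no point with probability at most $qe^{-k/(2q)}$. Since $\log k\lesssim\Lambda$, this is $O(1/k)$ for large $b$. This event is independent of $\tau$.

Outside an event of probability $O(r)$, the margin is at distance at least $r$ from both $\min_QD$ and $\max_QD$. Suppose that this holds and that every cell is hit. If $\tau$ lies between the two extrema, the samples in the cells of a minimiser and a maximiser have opposite signs. If not, then $|C|\ge r$ on $Q$, and each cell is covered by the ball of a sample in it. Either way $Q$ is settled. The probability in (5) is thus $O(r+\ell/k)$, as required. ∎

Let $\omega(P)$ be the uniform distance on $P$ from $D$ to the affine functions. It does not depend on $\tau$. Let $\mathcal B'_t$ consist of the boxes of $\mathcal B_t$ whose centre $x_P$ satisfies $D(x_P)\ge\tau_0/2$. Every sufficiently small box meeting the frontier is of this kind.

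**Lemma V.4.** *For small $\ell=2^{-t/m}$, we have $\sum_{P\in\mathcal B'_t}\omega(P)\lesssim\ell^{2-m}$. Fitting a box $P\in\mathcal B'_t$ takes $O(1)$ samples in expectation and gives $|Err\cap P|\lesssim\ell^{m-1}\omega(P)$.*

*Proof:* We use the classical fact that
$$\Phi(x)=\|x\|^2-D(x)^2=\max_{y\in K}\,(2x\cdot y-\|y\|^2)$$
is convex and $2\sqrt m$-Lipschitz on $\mathbb R^m$. Let $s_1,\dots,s_m$ be the sides of the boxes of $\mathcal B_t$, and put
$$\beta(P)=\sum_{i=1}^m\big[\Phi(x_P+ms_ie_i)+\Phi(x_P-ms_ie_i)-2\Phi(x_P)\big].$$
Subtract from $\Phi$ a supporting affine function at $x_P$. The difference is convex and non-negative, and its values at the points $x_P\pm ms_ie_i$ add up to $\beta(P)$. The convex hull of these points contains $P$. So $\Phi$ is within $\beta(P)$ of an affine function on $P$.

Along a row of boxes in direction $i$, the $i$-th bracket telescopes, leaving at most $2m$ first differences of size $O(\ell)$. There are $O(\ell^{1-m})$ rows, so $\sum_{P\in\mathcal B_t}\beta(P)\lesssim\ell^{2-m}$.

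With $d=D(x_P)\ge\tau_0/2$, the identity
$$D=\frac{\|x\|^2-\Phi+d^2}{2d}-\frac{(D-d)^2}{2d}$$
gives $\omega(P)\lesssim\beta(P)+\ell^2$. This proves the first claim.

A fit waits for samples in $m+1$ regions of fixed relative volume, so its expected cost is bounded. In scaled coordinates, the edge matrix of the interpolation simplex is within $1/5$ of the identity in operator norm. The interpolation operator is therefore uniformly bounded, and $\varepsilon:=\sup_P|f-C|\lesssim\omega(P)$.

If $\varepsilon\ge\ell/16$, the bound on the error is trivial. Otherwise, move from $x_P$ a distance $\ell/4$ towards a nearest point of $K$. This stays in $P$ and decreases $C$ by $\ell/4$, so $\|\nabla f\|\ge1/2$. The set $Err\cap P$ lies in the slab $\{|f|\le\varepsilon\}$, whose width is at most $4\varepsilon$. ∎

*Proof of Theorem V.1:* For (a), Lemma V.2 gives $T\ge c_3H^{1-m+1/m}$. Take the largest $H=2^{-j}$ such that $c_2nH\le\frac12c_3H^{1-m+1/m}$. Then $H\asymp n^{-m/(m^2-1)}$, and Lemma V.1 gives
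$$\mathbb E|Err|\gtrsim H^{2+1/m}\asymp n^{-\gamma}.$$
For (b), apply Lemma V.1 conditionally on $\tau$. Its bound is linear in $T$ and in the budget, so we may average over $\tau$ and conclude in the same way.

For (c), give each box its own sequence of independent uniform points, to be used at line 5 if that box is popped. A box $P$ can be popped only if $M_P$ holds. We may therefore bound each level by summing the estimates of Lemma V.3 over all its $\ell^{-m}$ boxes.

*Number of samples.* The function $C$ is negative on an open ball of radius $\tau_0$ inside $B_0$, and positive within distance $(\sqrt m-1)\tau_1$ of the origin. So line 1 has bounded expected cost.

By (5), the expected cost of a level of size $\ell\ge h$, fits included, is at most a constant times
$$\ell^{-m}\Big(\ell+\sum_{1\le k<k(\ell)}\ell(\Lambda/k)^{1/m}\Big)\lesssim\Lambda\,\ell^{1-m}\kappa(\ell)^{1-1/m}.$$
By (2), the right side equals
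$$\Lambda H^{1/m-m}\times\begin{cases}(\ell/H)^{-(m-1)^2/m}&\text{if }\ell\ge H,\\(\ell/H)^{(m-1)/2}&\text{if }h\le\ell<H.\end{cases}$$
Both series are geometric. Only one level with $\ell<h$ is reached, and it costs $O(h^{1-m})=O(H^{1/m-m})$. The expected total is
$$O(\Lambda H^{1/m-m}).\tag{7}$$

*Error.* A settled child that is not mixed has no error. Three kinds of leaves remain.

1. *Unsettled, non-mixed children $Q$ of a box of size $\ell\ge H$.* All $k(\ell)$ points were drawn, and $Err\cap Q$ lies in those of $Q^+,Q^-$ that received none. By (6), the level contributes
$$\lesssim\ell\,\kappa(\ell)^{-1-1/m}=H^{2+1/m}(\ell/H)^{-1/m}.$$
2. *Fitted boxes with $h\le\ell<H$.* Such a box has a child that $k(\ell)$ points failed to settle. By (5) and Lemma V.4, the level contributes
$$\lesssim\ell\,\kappa(\ell)^{-1/m}\sum_{P\in\mathcal B_t'}\ell^{m-1}\omega(P)\lesssim\ell^2\kappa(\ell)^{-1/m}=H^{2+1/m}(\ell/H)^{1/2}.$$
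3. *Fitted boxes with $\ell<h$.* Since $\mathbb P(M_P)\lesssim\ell$, Lemma V.4 bounds their contribution by $O(h^2)=O(H^{2+1/m})$.

Summing over the levels gives
$$\mathbb E|Err|\lesssim H^{2+1/m}.\tag{8}$$
Take $H$ to be a large constant times $(\log n/n)^{m/(m^2-1)}$, or times $n^{-m/(m^2-1)}$ in the informed version. Then (7) is at most $n$, and (8) is the announced bound. ∎

*Proof of Corollary V.1:* Run Algorithm A with $H=2^{-j}$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $\tau$ and all large $j$, the expected cost and error given $\tau$ are at most $j^2$ times (7) and (8). Choosing the largest $j$ with $j^4\,2^{j(m-1/m)}\le n$ gives budget $n$ and error $n^{-\gamma+o(1)}$. The lower bound is Theorem V.1(a). ∎

*Proof of Theorem V.2:* Take $I=[1/9,1/8]$, $\lambda=1$, $\sigma=m^{-1/2}$ and $\nu=\sigma(1,\dots,1)$. For small $H=2^{-j}$, let $o=(\frac12,\dots,\frac12)+He_m$ and
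$$S=\Big\{o+4mHq\ \Big|\ q\in\mathbb Z^m,\ \sum_iq_i=0,\ 4mH\|q\|\le\tfrac18\Big\},\qquad K=S-(\tau-\eta)\nu.$$
Then $K\subset(1/8,7/8)^m$. The set $S$ has $\asymp H^{1-m}$ points, all in $H\mathbb Z^m$ and all with last coordinate an odd multiple of $H$.

If $w\in S$ and $x\in P_w$, then $\|x-w\|\le\sqrt mH$, so $w$ is the point of $S$ nearest to $x$. Since $S$ lies in a hyperplane orthogonal to $\nu$, the point of $K$ nearest to $x$ is $v=w-(\tau-\eta)\nu$. Also $C(w)=-\eta$. Hence every point of $S$ is a trap.

Take $H\asymp n^{-1/m}$ small enough that $c_2nH$ is at most half the cardinality of $S$. Lemma V.1 then gives $\mathbb E|Err|\gtrsim H^2$. ∎

For completeness, Lemma V.4 also gives the classical rate quoted in Section I. Split every box with $|C(x_P)|\le\operatorname{diam}P$ down to a size $\ell$, and fit those that remain. Give each other leaf the sign of its centre. With a random margin this takes $O(\ell^{1-m})$ evaluations and has error $O(\ell^2)$ on average, which is the rate $n^{-2/(m-1)}$.

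## VI. RESULT FOR THE DEFAULT RULE

We return to a general continuous $C$ with a frontier of measure zero, and to the default version of [8, Algorithms 1 and 2]. It has fixed integer parameters $N_{max}>N\ge1$. It sorts the leaves into three classes: positive, negative and "frontier", the last consisting of the empty and the mixed leaves. Each leaf has a confidence value $co(B)$. Besides (R1), (R2) and the constant sign on pure leaves, we use only the following facts.

- **(F1)** A leaf with $k\ge1$ samples has $k/|B|\le co(B)\le2k/|B|$. An empty child gets half the value its parent had when it was split. The root starts with value $1$. Hence $co(B)\ge1/(4|B|)$ always.
- **(F2)** Each iteration chooses a class by coin flips, and adds $N$ samples to a leaf of least confidence in that class. Each non-empty class is chosen with probability at least $1/4$, and the frontier class, if non-empty, with probability at least $1/2$. If the pseudo-code of [8] calls for an empty class, we let the coins be flipped again.
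- **(F3)** After each iteration, every mixed leaf has at most $N_{max}$ samples.

The local approximations on mixed leaves may be arbitrary, and need not be affine. Let $Err_n$ be the error set after $n$ iterations, that is, after $Nn$ samples. Put
$$\alpha_t=\sum_{Q\in\mathcal B_t}\min(|Q^+|,|Q^-|).$$
This quantity is non-increasing in $t$. The non-adaptive method that gives each box of $\mathcal B_t$ the sign of one uniform sample has expected error $\sum_Q2|Q^+||Q^-|/|Q|\le2\alpha_t$.

**Theorem VI.1.** *Suppose that $C$ takes both signs. There are $c>0$, depending only on $N_{max}$, and an integer $a$, depending only on $C$, such that*
$$\mathbb E|Err_n|\ge c\,\alpha_{\lceil\log_2Nn\rceil+a}$$
*for all $n$ outside a set of density zero.*

**Corollary VI.1.** *Suppose that $C$ is continuously differentiable near a frontier point interior to $B_0$, and that its gradient there has at least two non-zero coordinates. Then $\mathbb E|Err_n|\gtrsim n^{-1/m}$ outside a set of density zero. This applies to (1) for every polyhedral $K$ and every $\tau\in I$.*

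The corollary covers even affine functions with an oblique frontier, which $m+1$ samples determine exactly.

Fix boxes $G_+$ and $G_-$ of a common depth $b$, on which $C>0$ and $C<0$ respectively. For a horizon $n$, put $t=\lceil\log_2Nn\rceil+b+2$. The proof rests on three lemmas.

**Lemma VI.1.** *Let $\mathcal G_n$ be the event that every pure leaf picked in the first $n$ iterations has $co<2^t$ when it is picked. Then $\mathbb P(\mathcal G_n)\to1$.*

*Proof:* Almost surely, every leaf is picked at some later iteration [8, Lemma VI.2]. Indeed, its class is chosen infinitely often while it waits, and (F1) allows only finitely many picks with confidence below a given bound.

The box $G_+$ is never split, so the leaf containing it is eventually a fixed box $L_+$. This leaf receives infinitely many samples, some of them in $G_+$. By (F3) it is never mixed. Hence, after an almost surely finite iteration $i_0$, $L_+$ is a positive leaf, and similarly some $L_-\supset G_-$ is a negative leaf.

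Between iterations $i_0$ and $n$ we have $co(L_\pm)\le2Nn2^b<2^t$. By (F2), the same bound holds for each pure leaf picked in that period. The finitely many confidence values met up to $i_0$ do not depend on $n$, so they too are below $2^t$ for large $n$. ∎

For $Q\in\mathcal B_t$ and $0\le j\le t$, let $Q_j$ be the ancestor of $Q$ that lies $j$ levels higher. Thus $Q_0=Q$ and $|Q_j|=2^{j-t}$. Put $c=\frac18e^{-8N_{max}}$.

**Lemma VI.2.** *For each $Q\in\mathcal B_t$ there is an event $E_Q$ of probability at least $4c$ such that, on $E_Q\cap\mathcal G_n$, the box $Q$ is not split in the first $n$ iterations.*

*Proof:* Let $Q^*$ be one of $Q^+,Q^-$ of least volume, and let $U=16N_{max}2^t$. Let $X_j$ count the points of $\Pi$ in $(Q_j\setminus Q^*)\times(0,U]$. Its mean is at least $8N_{max}2^j$. Since $N_{max}\ge2$, Chebyshev's inequality gives
$$\mathbb P(X_j\le2N_{max}2^j)\le2^{-j}/9.$$

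Let $E_Q$ be the event that $X_j>2N_{max}2^j$ for all $j$, and that $Q^*\times(0,U]$ contains no point of $\Pi$. These two conditions are independent, so $\mathbb P(E_Q)\ge\frac12e^{-8N_{max}}=4c$.

On $\mathcal G_n$, a leaf $Q_j$ holds at most $\max(N_{max},2^j)$ samples when it is picked, by (F1) and (F3). It holds at most $2N_{max}2^j$ just afterwards. On $E_Q\cap\mathcal G_n$, the clock of the leaf containing $Q$ therefore stays below $U$. So no sample falls in $Q^*$, and (R2) forbids splitting $Q$. ∎

**Lemma VI.3.** *Fix $M\ge1$. Call an iteration quiet if, after it, no frontier leaf has $co\le M2^t$. The expected number of non-quiet iterations among the first $n$ is $o(n)$.*

*Proof:* After a non-quiet iteration, the next one picks a frontier leaf with $co\le M2^t$ with conditional probability at least $1/2$. By (F1), this leaf has depth at most $t+\log_2(4M)$. It is the root or a child of a box that meets the frontier.

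The frontier is compact and of measure zero, so it meets $o(2^s)$ boxes of depth $s$. Hence only $o(2^t)=o(n)$ boxes can be picked in this way. By (F3), each of them is picked as a frontier leaf at most $N_{max}+1$ times. ∎

*Proof of Theorem VI.1:* Choose an integer $M\ge2N_{max}$ with $\sum_{j\ge0}2^{-M2^j}\le c$. For $Q\in\mathcal B_t$, let $F_Q$ be the event that, for some $j<t$, the first $M2^j$ arrivals of $Q_{j+1}$ all miss $Q_j$. Then $\mathbb P(F_Q)\le c$.

Outside $F_Q$, if a non-root box $Q_j$ is an empty leaf, then its parent had fewer than $M2^j$ samples when it was split. By (F1), $co(Q_j)\le M2^t$. The same bound holds if $Q_j$ is a mixed leaf, by (F1) and (F3).

For large $n$, Lemma VI.1 gives $\mathbb P(\mathcal G_n)\ge1-c$. By Lemma VI.3, all but $o(n)$ indices $i\le n$ are quiet with probability at least $1-c$. Fix such an $i$. With probability at least $4c-3c=c$, the events $E_Q$ and $\mathcal G_n$ hold, $F_Q$ fails, and iteration $i$ is quiet.

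On this event, after iteration $i$, Lemma VI.2 places $Q$ inside a leaf $Q_j$. This leaf is neither empty nor mixed, because $i$ is quiet. So $f$ has constant sign on $Q$, and it errs there on a volume at least $\min(|Q^+|,|Q^-|)$. Summing over $Q$ gives $\mathbb E|Err_i|\ge c\,\alpha_t$.

Finally, let $n$ run through the powers of $2$ and take $n/2<i\le n$. Then $t\le\lceil\log_2Ni\rceil+b+3$, and the exceptional indices have density zero. The theorem follows with $a=b+3$. ∎

*Proof of Corollary VI.1:* It suffices to show that $\alpha_t\gtrsim\ell=2^{-t/m}$. By monotonicity we may take $t$ to be a multiple of $m$, so that the boxes are cubes.

Let $z$ range over a small compact patch of the frontier around the given point. Consider a cube containing $z$, together with its $3^m-1$ neighbours. After rescaling by $1/\ell$, the set $\{C<0\}$ differs in this block from the tangent half-space by a volume $o(1)$, uniformly in $z$.

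The tangent hyperplane meets the central cube and is not parallel to a coordinate hyperplane. It therefore cuts the interior of some cube of the block. For half-spaces, the sum of $\min(|Q^+|,|Q^-|)$ over the block is thus positive and continuous on a compact family, and so is bounded below. Each block contributes $\gtrsim\ell^m$ to $\alpha_t$, and the patch gives $\gtrsim\ell^{1-m}$ disjoint blocks.

For polyhedral $K$, use the point $v+\tau\nu^0$ from the proof of Lemma V.2. ∎

## REFERENCES

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz. The sample complexity of level set approximation. In *24th Int. Conf. on Artificial Intelligence and Statistics (AISTATS)*, 2021. arXiv:2010.13405.

[2] R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

[3] M. Croci, A.-L. Haji-Ali, and I.C.J. Powell. An adaptive sampling algorithm for level-set approximation. arXiv:2509.14896, 2025.

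[4] S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. In *25th Int. Conf. on Machine Learning*, 2008.

[5] S.F. Frisken, R.N. Perry, A.P. Rockwood, and T.R. Jones. Adaptively sampled distance fields: a general representation of shape for computer graphics. In *SIGGRAPH'00*, pages 249–254, 2000.

[6] S.W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[7] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[8] N. Perrin, O. Stasse, F. Lamiraux, and E. Yoshida. Adaptive sampling-based approximation of the sign of multivariate real-valued functions. Technical report.
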